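# How Far Can Scale Factors Go? An Exact Low-Noise Trade-off Between Loss and Calls to a Frozen Denoiser

Claude

*Autonomous unpublished manuscript*

## Abstract

DiffFit explains scale-factor fine-tuning by modeling the target data as a rescaled copy of the source data, and analyzes a one-step generator. We determine how far this explanation extends to the noise-prediction loss on which diffusion models are trained.

The source is any bounded distribution on $\mathbb R^D$, and its coordinates are multiplied by normalized factors $\gamma_i$ that tend uniformly to 1. An adapter may call the frozen source denoiser $n$ times, as a black box of high but finite accuracy, and may store subexponentially many trained bits. Put $K=\sum_i\log\gamma_i\sim\|\gamma-\mathbf 1\|_2^2$. Suppose that $K/\sqrt D\to\kappa<\infty$, that $(\log n)/K\to\beta$, and that the noise level tends to zero while staying at least $1/D$. We prove that the optimal worst-case excess loss per coordinate converges to

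$$\operatorname{erf}\big(\kappa(1-\beta)_+/2\big).$$

For $\beta=0$, which includes every polynomial budget when $\kappa>0$, this value is attained by one call with input and output scale factors. At each fixed noise level, polynomially many calls achieve vanishing excess loss if and only if the root-mean-square spread of the factors is $o(D^{-1/4})$. No computational assumption is used.

## 1. Introduction

Large diffusion models are usually adapted to a new domain by freezing almost all of their parameters. DiffFit [1] does so with little more than biases and coordinatewise scale factors. Its authors support the design with a model in which the target distribution is the image of the source under a linear map determined by scale factors $\gamma$. Their formal theorem concerns least-squares recovery of $\gamma$ for a one-step generator.

Fine-tuning in practice minimizes a denoising loss, and rescaling interacts differently with that loss. Undoing the scale factors restores the source signal, but it also turns white noise into colored noise, which the frozen model has never seen. This raises a question: *if the source denoiser is essentially perfect and $\gamma$ is known, how well can the rescaled data be denoised?*

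We study this question for factors close to 1. The controlling quantity is the Kullback–Leibler divergence $K$ between the colored and the white noise. One might expect transfer to fail as soon as $K\to\infty$, since the two noise laws then become mutually singular. In fact it succeeds until $K$ reaches order $\sqrt D$. Beyond that point, at low noise, $n$ calls act exactly as if $\log n$ had been subtracted from $K$.

We make three contributions. All concern bounded sources, factors tending uniformly to 1, and $D\to\infty$.

1. **A guarantee for scale factors.** One call with input and output scale factors has excess loss at most $\operatorname{erf}(K/(2\sqrt D))+o(1)$, for every source.
2. **An unconditional lower bound.** At every fixed noise level, black-box adapters with polynomially many finite-accuracy calls and subexponentially many trained bits have nonvanishing worst-case excess loss unless $K=o(\sqrt D)$. The critical spread of the factors is therefore $D^{-1/4}$.
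3. **The exact trade-off.** At vanishing noise levels no smaller than $1/D$, we give matching upper and lower bounds for every call budget in the critical regime $K\asymp\sqrt D$.

## 2. Related Works

### 2.1. Parameter-efficient Fine-tuning

Giannou et al. [2] and Burkholz [3] show that tuning the normalization parameters of a large random network can reproduce a smaller target network. Yu and Yu [4] bound the error caused by reusing a frozen latent subspace in a diffusion model. Our question is different, because the frozen model already solves the source task and we ask what can be computed from that solution.

### 2.2. Computing with a Denoiser

Denoising rescaled data is a linear inverse problem. Gupta et al. [5] prove that posterior sampling is hard for rank-deficient measurements, assuming one-way functions. Bruna and Han [6] and Moitra et al. [7] give algorithms for special cases and conditional hardness for worst-case quadratic tilts.

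Those hardness results allow efficiently computable source denoisers, which ours does not. Our bound, on the other hand, is unconditional, concerns typical observations, and applies as the condition number tends to 1. At low noise it is matched by an algorithm, including its constant. To our knowledge, neither the $D^{-1/4}$ threshold nor the limiting curve has appeared in the literature.

### 2.3. Random Codes and Mismatched Estimation

Our hard instance is a random spherical code. Xun and Price [8] use random codebooks to prove query lower bounds for diffusion sampling. Lapidoth [9] showed that nearest-neighbor decoding of a Gaussian codebook cannot exploit structure in the noise, and the $\sqrt D$ fluctuations of decoding thresholds are studied in [10, 11]. We extend this gap from one decoder to all adaptive uses of the denoiser.

Verdú [12] relates divergence to mismatched estimation error integrated over noise levels, whereas we need a sharp bound at a single level. The principle that importance sampling costs about $e^{\mathrm{KL}}$ samples is made precise by Chatterjee and Diaconis [13]. Deleting a random subset to neutralize stored advice is an idea from time–space lower bounds [14].

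## 3. Methodology

### 3.1. Preliminaries

**Source and target.** A source is a distribution $Q$ supported in $\{\|x\|_2\le\sqrt D\}$. For $X\sim Q$, the target data are $\Gamma X$, where $\Gamma=\operatorname{diag}(\gamma)$ has positive entries. At noise level $\sigma$, a model sees $\Gamma X+\sigma Z$, with independent $Z\sim\mathcal N(0,I)$, and predicts $Z$ by $\hat\epsilon$. Its excess loss is

$$\operatorname{Exc}=\frac1D\,\mathbb E\|\hat\epsilon-Z\|^2-\frac1D\,\mathbb E\big\|\mathbb E[Z\mid\Gamma X+\sigma Z]-Z\big\|^2 .$$

Predicting zero always gives $\operatorname{Exc}\le1$.

Dividing the input, $\gamma$ and $\sigma$ by a common scalar changes nothing. We therefore normalize $\sum_i\gamma_i^{-2}=D$, assume $\gamma\ne\mathbf 1$, and set

$$K=\mathrm{KL}\big(\mathcal N(0,\Gamma^{-2})\,\|\,\mathcal N(0,I)\big)=\sum_i\log\gamma_i .$$

If $\|\gamma-\mathbf 1\|_\infty\to0$, Taylor expansion gives $K=(1+o(1))\|\gamma-\mathbf 1\|_2^2=o(D)$.

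**Adapters.** The source denoiser is $m_Q(y,t)=\mathbb E[X\mid X+tZ=y]$. An *implementation* is a measurable function $\tilde m$ with $\|\tilde m(y,t)-m_Q(y,t)\|\le\tau$ for all $y$ and all $t>0$. The tolerance $\tau$ models round-off.

An *$(n,B)$-adapter* is a measurable randomized procedure that knows $\gamma$ and $\sigma$, holds trained parameters $\theta\in\{0,1\}^B$, and makes at most $n\ge1$ adaptive calls to $\tilde m$ per input. Its queries and its computation are otherwise unrestricted. Define

$$\mathcal E(n,B)=\inf_{\text{adapter}}\ \sup_Q\ \min_\theta\ \sup_{\tilde m}\ \operatorname{Exc}.$$

Thus training may use complete knowledge of both distributions, but may not rely on particular round-off errors.

### 3.2. Two Adapters

**Scale-factor adapter.** Let $\epsilon_{\rm pre}(y,t)=(y-\tilde m(y,t))/t$. The adapter makes one call and returns

$$\hat\epsilon(y)=\Gamma\,\epsilon_{\rm pre}(\Gamma^{-1}y,\sigma).\tag{1}$$

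**Resampling adapter.** This adapter repeatedly runs the frozen reverse diffusion from $\Gamma^{-1}y$. It accepts each run with probability proportional to a truncated likelihood ratio of colored to white noise. If enough runs are accepted, it averages them, and otherwise it returns (1). Section 6.4 gives the details.

### 3.3. Analysis

**Theorem 1 (informal).** *Let the factors tend uniformly to 1, with $K$ of order $\sqrt D$. At low noise, and for the ranges of $\sigma,\tau,B$ in Section 6,*

$$\mathcal E(n,B)=\operatorname{erf}\left(\frac{(K-\log n)_+}{2\sqrt D}\right)+o(1).$$

For the upper bound, let $f$ be the log-ratio of the observation densities under colored and white noise. The error of (1) is essentially $\nabla f$, and $f$ essentially takes values in $[0,K]$. We prove that the inputs on which $f$ lies in an interval of length $\ell$ contribute at most $\operatorname{erf}(\ell/(2\sqrt D))+o(1)$ to the excess loss. Resampling repairs the inputs with $f>K-\log n$, which leaves an interval of length $K-\log n$.

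For the lower bound, we choose the size of a random code so that decodability depends on the fluctuation of $\|Z\|^2/2$. On a window of width $K-\log n$, the Bayes denoiser identifies the codeword, but $n$ calls cannot locate it. The probability of this window is the same error function.

## 4. Consequences

**The threshold.** Let $\rho=\|\gamma-\mathbf 1\|_2/\sqrt D$. Table 1 lists the limits given by the formal theorems of Section 6.

| Spread $\rho$ | One call or $\operatorname{poly}(D)$ calls | $e^{\beta K}$ calls, $0<\beta<1$ | $e^{\beta K}$ calls, $\beta>1$ |
|---|---|---|---|
| $o(D^{-1/4})$ | $0$ | $0$ | $0$ |
| $\sqrt\kappa\,D^{-1/4}$ | $\operatorname{erf}(\kappa/2)$ | $\operatorname{erf}(\kappa(1-\beta)/2)$ | $0$ |
| $\omega(D^{-1/4})$ | $1$ | $1$ | $0$ |

*Table 1. Limit of $\mathcal E(n,B)$ under the assumptions of Section 6, with $\sigma\to0$.*

For example, scaling half of the coordinates by $1+D^{-1/4}$ and half by $1-D^{-1/4}$ gives a limiting worst-case excess loss of $\operatorname{erf}(1/2)\approx0.52$ for any polynomial budget.

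**Scale factors inside attention.** The denoiser of our hard source is a single attention head,

$$F(z)=\frac{\sum_jx_je^{\langle z,x_j\rangle}}{\sum_je^{\langle z,x_j\rangle}},\qquad z=y/t^2,\tag{2}$$

with frozen keys and values $x_j$. DiffFit places scale factors and biases on the queries, keys, values and output of an attention layer. In (2), a key scale can be moved to the query, a key bias cancels, and value scales and biases commute with averaging. Hence this head, tuned with finite-precision parameters and evaluated to accuracy $\tau$, is a one-call adapter, and the lower bound applies to it.

## 5. Conclusions and Limitations

For near-identity rescalings, input and output scale factors succeed up to a spread of order $D^{-1/4}$, and no black-box adapter with polynomially many calls and subexponentially many trained bits goes further. At low noise, an error function gives the exact value of additional calls.

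The exact constant is proved only for $\sigma\to0$. At fixed $\sigma$, our bounds share the threshold but have different constants. The hard source has exponentially many atoms and depends on $\sigma$. The lower bound needs $\tau>0$ and does not cover general changes to the inside of a network. Finally, it concerns the training loss at one noise level and does not bound sample quality, since one can always sample the source and multiply by $\Gamma$.

# Supplementary Material

## 6. More Theoretical Analysis

All parameters may depend on $D$, and $D\to\infty$. We assume the following.

- The factors satisfy $\|\gamma-\mathbf 1\|_\infty\to0$.
- The noise level satisfies $\sigma\ge1/D$ and $\sigma\to\sigma_0\in[0,\infty)$.
- The tolerance satisfies $\tau\le D^{-4}$ and $\log(1/\tau)=o(\sqrt D)$.
- The number of trained bits satisfies $\log(B+1)=o(D)$.
- The limits $K/\sqrt D\to\kappa\in[0,\infty]$ and $(\log n)/K\to\beta\in[0,\infty]$ exist.

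**Theorem 2 (upper bound).** *Uniformly over sources and implementations, adapter (1) has $\operatorname{Exc}\le\operatorname{erf}(\kappa/2)+o(1)$. Moreover, if $(\kappa,\beta)\ne(\infty,1)$, then*

$$\limsup\mathcal E(n,0)\le\operatorname{erf}\big(\kappa(1-\beta)_+/2\big),$$

*where the right side is zero for $\beta>1$.*

**Theorem 3 (lower bound).** *Let $c=1/(1+\sigma_0^2)$. If $\kappa>0$ and $\beta<c^2$, then*

$$\liminf\mathcal E(n,B)\ge c\,\operatorname{erf}\left(\frac{\kappa(c^2-\beta)}{2c\sqrt{1+2\sigma_0^2}}\right).$$

For $\sigma_0=0$ the bounds coincide, which gives Theorem 1 and Table 1. For fixed $\sigma$ and polynomial $n$, passing to subsequences shows that $\mathcal E(n,B)\to0$ if and only if $K=o(\sqrt D)$.

### 6.1. Notation

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\varphi_C$ be the density of $\mathcal N(0,C)$. Inequalities are asserted for sufficiently large $D$. Every $o(\cdot)$ is uniform over sources, implementations and adapters. Put

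$$\Sigma=\Gamma^{-2}=\operatorname{diag}(s_i),\quad V=X/\sigma,\quad N=\Sigma^{1/2}Z,\quad Y=V+N,\quad R=\sqrt D/\sigma .$$

Then $\|V\|\le R\le D^{3/2}$, $\sum_is_i=D$, and $K=(\frac14+o(1))\sum_i(s_i-1)^2$. The input is $\sigma\Gamma Y$. Writing $\hat N=\Gamma^{-1}\hat\epsilon$ and $\hat V=Y-\hat N$, we have

$$(1+o(1))\,D\operatorname{Exc}=\mathbb E\|\hat N-\mathbb E[N|Y]\|^2=\mathbb E\|\hat V-V\|^2-\mathbb E\|\mathbb E[V|Y]-V\|^2.\tag{3}$$

A subscript 0 on an expectation or density refers to the *white model*, in which $N\sim\mathcal N(0,I)$. Let $p$ and $p_0$ be the densities of $Y$ in the two models, and set

$$f=\log(p/p_0),\qquad A=\Delta p/p,\qquad A_0=\Delta p_0/p_0,\qquad a=(K+\sqrt D)^{2/3}.$$

Inside expectations, these functions are evaluated at $Y$. Differentiating the Gaussian kernels gives

$$\begin{aligned}
\nabla\log p&=-\Sigma^{-1}\mathbb E[N|Y], & A&=\mathbb E[\xi\,|\,Y],\quad \xi=\textstyle\sum_is_i^{-1}(Z_i^2-1),\\
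\nabla\log p_0&=-\mathbb E_0[N|Y], & A_0&=\mathbb E_0[\|N\|^2-D\,|\,Y].
\end{aligned}\tag{4}$$

Conditional Jensen then yields

$$\|\nabla\log p\|^2\le\operatorname{tr}\Sigma^{-1}+A,\qquad\|\nabla\log p_0\|^2\le D+A_0.\tag{5}$$

### 6.2. General Auxiliary Results

We use two known results.

**Lemma 1** (relative Vapnik–Chervonenkis inequality [15]). *Let $\nu_M$ be the empirical measure of $M$ independent samples from a distribution $\nu$ on $\mathbb R^D$, and let $\eta>0$. With probability at least $1-4(2M+1)^{D+1}e^{-M\eta^2/4}$, every half-space $H$ satisfies $\nu(H)-\nu_M(H)\le\eta\sqrt{\nu(H)}$, and hence $\nu(H)\le2\nu_M(H)+\eta^2$.*

**Lemma 2** (stochastic localization; see [16]). *Let $V$ be bounded and let $W$ be an independent Brownian motion. Then $\Xi_r=rV+W_r$ is a Markov process solving $d\Xi_r=\mathsf m(\Xi_r,r)\,dr+dW'_r$, where $W'$ is a Brownian motion and*

$$\mathsf m(z,r)=\frac{\mathbb E\big[Ve^{\langle z,V\rangle-r\|V\|^2/2}\big]}{\mathbb E\big[e^{\langle z,V\rangle-r\|V\|^2/2}\big]}.$$

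From now on, $\nu$ is the uniform distribution on the sphere of radius $R$.

**Lemma 3.**

*(i) A spherical cap $C$ with $\nu(C)<1/2$ lies in a ball of radius $R(2D\nu(C))^{1/D}$.*

*(ii) If $H>0$ and $\log H$ is $D^2$-Lipschitz on $\{\|v\|\le R\}$, then $\int H\,d\nu\le D^5\int H\varphi_{\sigma^{-2}I}$.*

*Proof.* (i) Let $r$ be the radius of the base of the cap. The cap lies within distance $r$ of the center of its base, and its area is at least that of the base. The volume of the unit ball in dimension $D$ is at most twice that in dimension $D-1$. Hence $\nu(C)\ge(r/R)^{D-1}/(2D)\ge(r/R)^D/(2D)$.

(ii) A uniform point of the ball is $\lambda v$, with $v\sim\nu$ independent of $\lambda$. The event $\lambda\ge1-1/(D^2R)$ has probability at least $1/(D^2R)\ge D^{-7/2}$, and on it $H(\lambda v)\ge H(v)/e$. By Stirling's formula, the ball has volume at least $(2\pi e\sigma^{-2})^{D/2}/(2\sqrt D)$. Its uniform density is therefore at most $2\sqrt D\,\varphi_{\sigma^{-2}I}$. The total factor is $2eD^4\le D^5$. ∎

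### 6.3. Useful Lemmas

Lemmas 4–6 hold for every source and serve the upper bound.

**Lemma 4.**

*(i) $\mathbb E|A|+\mathbb E|A_0|=o(D)$.*

*(ii) $\mathbb E[\|\nabla f\|^2\mathbf 1_{\mathcal G}]\le5D\,\mathbb P(\mathcal G)+o(D)$, uniformly over events $\mathcal G$.*

*(iii) $\mathbb P(-a\le f\le K+a)\to1$.*

*Proof.* (i) We have $\mathbb E|A|\le\mathbb E|\xi|=O(\sqrt D)$. For $0<\lambda\le1/4$, Jensen's inequality and the chi-square moment generating function give $\mathbb E_0e^{\lambda|A_0|}\le2e^{2\lambda^2D}$. Data processing gives $\mathrm{KL}(p\|p_0)\le K$. The variational formula for divergence now yields

$$\lambda\,\mathbb E|A_0|\le K+1+2\lambda^2D.$$

Taking $\lambda=\sqrt{(K+1)/D}$ gives $\mathbb E|A_0|\le3\sqrt{(K+1)D}=o(D)$.

(ii) By (5), $\|\nabla f\|^2\le5D+2|A|+2|A_0|$.

(iii) Let $\Lambda=\log(\varphi_\Sigma(N)/\varphi_I(N))$, which has mean $K$ and variance $O(K)=o(a^2)$. A change of measure gives $\mathbb Ee^{-f}=\mathbb Ee^{f-\Lambda}=1$. Thus $\mathbb P(f<-a)\le e^{-a}$, and

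$$\mathbb P(f>K+a)\le e^{-a/2}+\mathbb P(\Lambda>K+a/2)=o(1).\qquad∎$$

The next lemma produces the sharp constant.

**Lemma 5 (interval inequality).** *For any sequence of intervals $T$ of finite length $\ell$,*

$$\frac1D\,\mathbb E\big[\|\nabla f\|^2\,\mathbf 1\{f\in T\}\big]\le\operatorname{erf}\Big(\frac{\ell}{2\sqrt D}\Big)+o(1).$$

*Proof.* The function $f$ is real analytic. It is nonconstant because $p$ and $p_0$ have different covariances, so $f(Y)$ has a density. For measurable $\psi:\mathbb R\to[0,1]$, write $\mathcal I(\psi)=\mathbb E[\psi(f)\|\nabla f\|^2]$. The integrations by parts below are valid because $p$ has Gaussian tails and both scores grow at most linearly.

*Step 1: an approximate orthogonality.* Let $G(t)=\int_{-\infty}^te^u\psi(u)\,du$, so that $0\le G(t)\le e^t$. Since $p=e^fp_0$,

$$\Big|\mathbb E\big[\psi(f)\langle\nabla\log p_0,\nabla f\rangle\big]\Big|=\Big|\int\langle\nabla p_0,\nabla(G\circ f)\rangle\Big|=\Big|\int G(f)\,\Delta p_0\Big|\le\mathbb E|A_0|=o(D).\tag{6}$$

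*Step 2: a bound by probability.* Use the identity

$$\|\nabla f\|^2=\|\nabla\log p\|^2-\|\nabla\log p_0\|^2-2\langle\nabla\log p_0,\nabla f\rangle .$$

Together with (5), (6) and Lemma 4(i), it gives

$$\mathcal I(\psi)/D\le\mathbb E\psi(f)+o(1).\tag{7}$$

This proves the lemma when $\ell/\sqrt D\to\infty$. Passing to subsequences, we may assume $\ell=O(\sqrt D)$.

*Step 3: a bound by length.* Suppose that $\psi$ vanishes outside $T$, and let $\Psi(t)=\int_{-\infty}^t\psi$. By (6),

$$\mathcal I(\psi)=\int\langle\nabla p,\nabla(\Psi\circ f)\rangle+o(D)=\int\psi(t)\,\mathbb E[-A\,\mathbf 1\{f>t\}]\,dt+o(D).$$

By (4), we may replace $A$ by $\xi$ in the last expectation. The variable $-\xi/\sqrt{2D}$ is asymptotically standard normal and has bounded variance. It can therefore be coupled to a standard normal $G_1$ with $L^1$ error $o(1)$.

Put $z(t)=\Phi^{-1}(\mathbb P(f\le t))$. Among events of a given probability, the integral of $G_1$ is largest on an upper tail. Hence $\mathbb E[G_1\mathbf 1\{f>t\}]\le\varphi(z(t))$, and

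$$\mathcal I(\psi)/D\le\sqrt{2/D}\int\psi(t)\,\varphi(z(t))\,dt+o(1).\tag{8}$$

*Step 4: combining the bounds.* Let $u=\ell/\sqrt{2D}$, and split $\mathbf 1_T=\psi_1+\psi_2$ with

$$\psi_1(t)=\mathbf 1_T(t)\min\{1,\varphi(u)/\varphi(z(t))\}.$$

By (8), $\mathcal I(\psi_1)/D\le2u\varphi(u)+o(1)$. Since $z(f(Y))$ is standard normal, (7) gives

$$\mathcal I(\psi_2)/D\le\int_{-u}^u(\varphi(z)-\varphi(u))\,dz+o(1).$$

The two main terms add up to $\int_{-u}^u\varphi=\operatorname{erf}(\ell/(2\sqrt D))$. ∎

Resampling relies on rare events, so we need a sampler with small *relative* error. In either model, decompose $N=N''+N'$ into independent centered Gaussians with $N''\sim\mathcal N(0,I/D)$. Let $\pi_y$ be the law of $N'$ given $Y=y$ in the white model.

**Lemma 6.** *For every $y$, at most $D^{25}$ calls produce a sample from a law $\hat\pi_y$ such that, for all measurable $H:\mathbb R^D\to[0,1]$,*

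$$|\hat\pi_y(H)-\pi_y(H)|\le\tfrac2D\,\pi_y(H)+e^{-D^2}.$$

*Proof.* In Lemma 2, the vectors $W_D/D$ and $W_1-W_D/D$ are independent, with covariances $I/D$ and $(1-1/D)I$. Thus $\pi_y$ is the law of $y-\Xi_D/D$ when the diffusion starts from $\Xi_1=y$.

Since $\mathsf m(z,r)=m_Q(\sigma z/r,\sigma/\sqrt r)/\sigma$, one call evaluates the drift to accuracy $\tau/\sigma\le D^{-3}$. Run the Euler scheme on $[1,D]$ with this approximate drift and step $h=D^{-24}$, and interpolate it with Brownian motion. Both drifts are bounded by $R+1$.

Let $\mathcal G$ be the event that, during every step, the path stays within $h^{1/4}$ of its value at the start of that step. Under either path law, the reflection principle bounds the probability of $\mathcal G^c$ by $4D^{26}e^{-D^{11}/8}$.

The derivatives of $\mathsf m$ are covariances, so $\mathsf m$ is $R^2$-Lipschitz in $z$ and $R^3$-Lipschitz in $r$. On $\mathcal G$, the two drifts therefore differ by at most $D^{-3}+R^2h^{1/4}+R^3h\le3D^{-3}$.

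By Girsanov's theorem, under either law the log-likelihood ratio is a continuous martingale plus or minus half of its quadratic variation. On $\mathcal G$, that variation is at most $9D^{-5}$. The exponential martingale inequality bounds by $2e^{-D^3/72}$ the probability that $\mathcal G$ holds and the martingale exceeds $1/(2D)$ in absolute value.

Hence the likelihood ratio lies in $[e^{-1/D},e^{1/D}]$, outside a set of probability at most $e^{-D^2}$ under both laws. The claim follows. ∎

Lemmas 7 and 8 serve the lower bound. In them $V\sim\nu$, and $\bar p$ denotes the density of $Y=V+N$. We compare $\nu$ with the Gaussian prior $\mathcal N(0,\sigma^{-2}I)$, whose output density, posterior mean and posterior covariance are

$$g=\varphi_{\sigma^{-2}I+\Sigma},\qquad\bar v(y)=(I+\sigma^2\Sigma)^{-1}y,\qquad\tilde\Sigma=\operatorname{diag}(\tilde s_i),\quad\tilde s_i=\frac{s_i}{1+\sigma^2s_i}.$$

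Thus

$$\varphi_{\sigma^{-2}I}(v)\,\varphi_\Sigma(y-v)=g(y)\,\varphi_{\tilde\Sigma}(v-\bar v(y)).\tag{9}$$

Note that $\tilde s_i\to c$ uniformly. Define

$$\bar s=\frac1D\sum_i\tilde s_i,\qquad C_0=-\frac D2\log(\sigma^2\bar s),\qquad\imath(v,y)=\log\frac{\varphi_\Sigma(y-v)}{g(y)},$$

$$U=\bar v(Y)-V,\qquad\tilde Z=\tilde\Sigma^{-1/2}U,\qquad\chi=\tfrac12(\|\tilde Z\|^2-D).$$

**Lemma 7.**

*(i) $\imath(V,Y)=C_0+\tilde K-\chi$, where $\tilde K=(c^2+o(1))K$ is deterministic.*

*(ii) $\|U\|^2/\bar s=D+2\chi+o(\sqrt D)$ in $L^2$, and $\|U\|^2/D\to c$ in $L^2$.*

*(iii) $\chi/\sqrt D$ converges in law to $\mathcal N\big(0,c^2(1+2\sigma_0^2)/2\big)$.*

*Proof.* Since $\sigma^2\|V\|^2=D$, equation (9) gives the identity in (i) with

$$\tilde K=-\tfrac12\sum_i\log(\tilde s_i/\bar s)=(\tfrac14+o(1))\sum_i(\tilde s_i/\bar s-1)^2.$$

Uniformly in $i,j$, we have $(\tilde s_i-\tilde s_j)/\bar s=(c+o(1))(s_i-s_j)$. Summing squares over all pairs gives $\tilde K=(c^2+o(1))K$.

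Next, $\tilde Z=(I+\sigma^2\Sigma)^{-1/2}(Z-\sigma\Sigma^{1/2}X)$, so

$$\tilde Z_i^2-1=\frac{(Z_i^2-1)-2\sigma\sqrt{s_i}\,Z_iX_i+\sigma^2s_i(X_i^2-1)}{1+\sigma^2s_i}.$$

Each of the vectors $(Z_i^2-1)_i$, $(Z_iX_i)_i$ and $(X_i^2-1)_i$ is centered, with covariance of operator norm at most 4. For the third, this holds because its entries are exchangeable, sum to zero, and have variance at most 2. Changing the coefficients of a sum of these entries uniformly by $o(1)$ therefore changes the sum by $o(\sqrt D)$ in $L^2$.

Applied to $\|U\|^2/\bar s-D=\sum_i(\tilde s_i/\bar s)(\tilde Z_i^2-1)$, this proves (ii). It also gives

$$2\chi=c\big(\|Z\|^2-D-2\sigma_0\langle Z,X\rangle\big)+o(\sqrt D)\quad\text{in }L^2 .$$

By rotation invariance we may take $X=\sqrt D\,e_1$ in the main term. The central limit theorem then proves (iii). ∎

Let $\mathcal Y_*=\{y:\|y\|\le R+2\sqrt D,\ \bar p(y)\ge g(y)/D\}$. Then $\mathbb P(Y\notin\mathcal Y_*)\le\mathbb P(\|N\|>2\sqrt D)+1/D=o(1)$.

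**Lemma 8.** *Let $y\in\mathcal Y_*$. Then $\bar p(y)\le D^5g(y)$. Moreover, uniformly in such $y$, in $u\in\mathbb R^D$ and in $0\le x\le D$,*

$$\mathbb P\big(\|U\|^2-\|V-u\|^2\ge2\bar sx\ \big|\ Y=y\big)\le D^6e^{-(1-o(1))x}.$$

*Proof.* For a unit vector $\mathbf e$ and $0\le\lambda=O(\sqrt D)$, apply Lemma 3(ii) to

$$H(v)=\varphi_\Sigma(y-v)\exp(\lambda\langle v-\bar v(y),\mathbf e\rangle).$$

Its logarithm is $O(D^{3/2})$-Lipschitz on the ball. By (9), $\int H\,d\nu\le D^5g(y)\exp(\lambda^2\tilde s_{\max}/2)$. Taking $\lambda=0$ proves the first claim.

For the second, assume $x>0$ and put $d=u-\bar v(y)$. The event is empty if $d=0$. Otherwise it implies

$$\langle V-\bar v(y),d\rangle\ge\bar sx+\|d\|^2/2\ge\|d\|\sqrt{2\bar sx}.$$

Take $\mathbf e=d/\|d\|$ and $\lambda=\sqrt{2\bar sx}/\tilde s_{\max}$. Markov's inequality and $g(y)/\bar p(y)\le D$ bound the probability by $D^6\exp(-x\bar s/\tilde s_{\max})$. ∎

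### 6.4. Proof of Theorem 2

**One call.** Adapter (1) corresponds to $\hat N_1=-\nabla\log p_0(Y)$, up to an error of norm $\tau/\sigma$. By (4), up to the same error,

$$\hat N_1-\mathbb E[N|Y]=\nabla f+(\Sigma-I)\nabla\log p.$$

The second term has mean square $o(D)$. Since $\mathbb E\|\nabla f\|^2=O(D)$, every event $\mathcal G$ satisfies

$$\mathbb E\big[\|\hat N_1-\mathbb E[N|Y]\|^2\mathbf 1_{\mathcal G}\big]=\mathbb E\big[\|\nabla f\|^2\mathbf 1_{\mathcal G}\big]+o(D).\tag{10}$$

By Lemma 4, inputs with $f\notin[-a,K+a]$ contribute $o(D)$. As $a=o(K+\sqrt D)$, Lemma 5 and (3) give $\operatorname{Exc}\le\operatorname{erf}(\kappa/2)+o(1)$. This also proves the second assertion when $\kappa=0$ or $\beta=0$.

**Many calls.** Assume $\kappa,\beta>0$, so that $a=o(K)$. By discarding calls, we may assume $\beta\le2$. Put $n'=\lfloor(n-1)/D^{25}\rfloor$, for which $\log n'=(\beta+o(1))K$.

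Let $\Lambda'=\log(\varphi_{\Sigma-I/D}/\varphi_{(1-1/D)I})$. The variable $\Lambda'(N')$ has mean $K'=(1+o(1))K$ and variance $O(K)$. Define

$$\mathcal T=\{u:\Lambda'(u)\le K'+a,\ \|u\|^2\le2D\},\qquad\alpha(u)=e^{\Lambda'(u)-K'-a}\,\mathbf 1_{\mathcal T}(u)\in[0,1].$$

Chebyshev's inequality gives $\zeta:=\mathbb P(N'\notin\mathcal T)^{1/2}\to0$.

The adapter draws $n'$ independent samples from $\hat\pi_Y$ and accepts each sample $u$ with probability $\alpha(u)$. If at least $D$ are accepted, it takes $\hat N$ to be the average of the first $D$ accepted samples. Otherwise it takes $\hat N=\hat N_1$.

For bounded measurable $H$, Bayes' formula gives

$$\pi_y(\alpha H)=e^{f(y)-K'-a}\,\mathbb E[H(N')\mathbf 1_{\mathcal T}(N')\mid Y=y].\tag{11}$$

Call $y$ *good* if $f(y)\ge-a$ and $\mathbb P(N'\notin\mathcal T\mid Y=y)\le\zeta$. By Lemma 4(iii) and Markov's inequality, $Y$ is good with probability $1-o(1)$.

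*When the average is used.* For good $y$, (11) gives $\pi_y(\alpha)\ge e^{-D}$. Lemma 6 then implies

$$|\hat\pi_y(\alpha H)-\pi_y(\alpha H)|\le\tfrac3D\,\pi_y(\alpha)\qquad(0\le H\le1).\tag{12}$$

So the law of an accepted sample is within total variation $O(1/D)$ of the law of $N'$ given $Y=y$ and $N'\in\mathcal T$. Both laws are supported in the ball of radius $\sqrt{2D}$. The mean of an accepted sample is therefore within $o(\sqrt D)$ of $\mathbb E[N'\mathbf 1_{\mathcal T}(N')\mid Y=y]$.

Conditionally on which trials are accepted, the accepted samples are independent, so their average has total variance at most 2. Also, $\mathbb E\|N-N'\mathbf 1_{\mathcal T}(N')\|^2=o(D)$. Thus good inputs on which the average is used contribute $o(D)$ to (3). The other inputs on which it is used also contribute $o(D)$, because they have probability $o(1)$, $\|\hat N\|^2\le2D$, and $\mathbb E\|N\|^4=O(D^2)$.

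*When $\hat N_1$ is used.* Suppose that $y$ is good and $f(y)\ge K'+2a-\log n'$. By (11) and (12), the number of acceptances is binomial with mean at least $e^a/2$. Since $a\ge D^{1/3}$, this number reaches $D$ with probability $1-o(1)$.

Outside an event of probability $o(1)$, the adapter therefore uses $\hat N_1$ only when

$$f(Y)\in[-a,\ K'+2a-\log n'].$$

This interval is eventually empty if $\beta>1$. Otherwise its length is at most $(1-\beta+o(1))K$. Equation (10), Lemma 4(ii) and Lemma 5 complete the proof. ∎

### 6.5. Proof of Theorem 3

Since $\kappa>0$, we have $\sqrt D=O(K)$, so both $\log D$ and $\log(1/\tau)$ are $o(K)$. Fix $0<\delta<(c^2-\beta)/10$ and put

$$b=\frac{c^2+\beta}2K,\qquad w=\frac{c^2-\beta}2K,\qquad M=\lceil e^{C_0+b}\rceil,\qquad k=(B+1)D.$$

Because $\sigma^2\bar s\to1-c<1$, we have $M=e^{\Omega(D)}$. Also $\log M=O(D\log D)$ and $nk=e^{o(D)}$.

**The instance.** Draw $v_1,\dots,v_M$ independently from $\nu$, and let $Q$ be uniform on the points $x_j=\sigma v_j$. Then $m_Q(y,t)=F(y/t^2)$, with $F$ as in (2). The Jacobian of $F$ is a covariance matrix of norm at most $D$.

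The implementation rounds $y/t^2$ to a point $z$ of a fixed lattice, at distance at most $\tau/(2D)$, and returns $F(z)+\zeta_z$. Here the $\zeta_z$ are independent and uniform on $[-\tau/(2\sqrt D),\tau/(2\sqrt D)]^D$. Every realization is a valid implementation. Repeating a lattice point reveals nothing new, so we may assume that each call has fresh noise.

Fix an adapter. For each code, let $\theta$ minimize the excess loss averaged over $(\zeta_z)$. It suffices to bound this minimum from below on average over the code. Write $V=v_J$, with $J$ uniform. After averaging over the code, $V\sim\nu$, so Lemmas 7 and 8 apply.

**Step 1: the Bayes error.** Consider the following estimator, which knows the code. If $Y\in\mathcal Y_*$ and exactly one $v_j$ satisfies $\imath(v_j,Y)\ge\log M+\delta K$, return that point. Otherwise return $\bar v(Y)$.

For $j\ne J$, the point $v_j$ is independent of $Y$, and $\int e^{\imath(v,y)}d\nu(v)=\bar p(y)/g(y)$. By Lemma 8 and Markov's inequality, the probability that $Y\in\mathcal Y_*$ and some wrong point passes the test is at most $D^5e^{-\delta K}$. Wrong selections therefore contribute at most $4R^2D^5e^{-\delta K}=o(1)$ to the squared error.

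By Lemma 7(i), the true point passes whenever $\chi\le w-2\delta K$. When $\bar v(Y)$ is returned, the squared error is $\|U\|^2$. Lemma 7(ii) gives

$$\frac1D\,\mathbb E\big\|\mathbb E[V\mid Y,\text{code}]-V\big\|^2\le c\,\mathbb P(\chi>w-2\delta K)+o(1).\tag{13}$$

**Step 2: deleting codewords.** Let $S$ be a uniformly random $k$-subset of the indices that contains $J$. Consider three runs of the adapter with the same input and the same $\theta$:

- Run 0 computes $F$ from the whole code.
- Run 1 omits the indices in $S\setminus\{J\}$.
- Run 2 omits all of $S$.

Removing points of total softmax weight $\omega$ changes $F(z)$ by at most $2\sqrt D\,\omega$. Shifting the uniform noise by $d$ changes its law by at most $D\|d\|/\tau$ in total variation. Consecutive runs can therefore be coupled so that, while they agree, their next answers differ with conditional probability at most $L\omega$, where $L=2D^{3/2}/\tau=e^{o(K)}$.

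Given the code and $J$, the queries of Run 0 are independent of $S$. At each query, the expected weight of $S\setminus\{J\}$ is at most $(k-1)/(M-1)\le k/M$. Runs 0 and 1 thus differ with probability at most $Lnk/M=o(1)$.

Let $z_1,z_2,\dots$ be the lattice queries of Run 2, and define

$$\omega_z(v)=\min\Big\{1,\ \frac{e^{\sigma\langle z,v\rangle}}{\sum_{j\notin S}e^{\langle z,x_j\rangle}}\Big\},\qquad\mathcal W=L\sum_l\omega_{z_l}(V).$$

Summing the conditional disagreement probabilities only while their running total is at most $1/D$ gives

$$\mathbb P(\text{Runs 1 and 2 differ},\ \mathcal W\le1/D)\le1/D.\tag{14}$$

**Step 3: removing the trained bits.** Let $\mathcal C=(v_j)_{j\notin S}$. Given $S$, the index $J$ is uniform in $S$, and the deleted points are independent of one another and of $\mathcal C$. Superadditivity of mutual information for independent variables gives

$$I(V;\theta\mid S,J,\mathcal C)\le B/k\le1/D.$$

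By Pinsker's inequality, at a cost of $o(1)$ in any probability concerning Run 2, we may treat $V\sim\nu$ as independent of $(\theta,\mathcal C)$. We do so in Steps 4 and 5.

Condition on $Y$, $\theta$, $\mathcal C$ and the randomness of Run 2. Its queries and its output $\hat V_2$ are then fixed, while $V$ has the posterior law of Lemma 8.

**Step 4: each query sees a small ball.** Apply Lemma 1 to $\mathcal C$ with $\eta^2=D^3/(M-k)$. With probability $1-o(1)$, every cap $C$ satisfies

$$(M-k)\,\nu(C)\le2\,|C\cap\mathcal C|+D^3.\tag{15}$$

Assume (15) and $Y\in\mathcal Y_*$. For $0\le x\le K$, the subset $\{\omega_z\ge e^{-x}\}$ of the sphere is a cap or is empty. It contains at most $e^x$ points of $\mathcal C$, because their weights sum to 1. Its measure is therefore at most $D^4e^x/M<1/2$.

By Lemma 3(i), it lies in a ball, determined by $z$, $x$ and $\mathcal C$, whose radius $r(x)$ satisfies

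$$\frac{r(x)^2}{\bar s}\le D\exp\Big(\frac2D\big(x-b+\log(2D^5)\big)\Big)\le D+2(x-b)+2\delta K.\tag{16}$$

The first inequality uses $R^2e^{-2C_0/D}=\bar sD$. The second uses $K=o(D)$ and $\log D=o(K)$.

**Step 5: the balls miss the true point.** Define

$$\mathcal H=\{\|U\|^2/\bar s\ge D-2w+8\delta K\},\qquad x_*=(\beta+3\delta)K\le K.$$

Let $0\le x\le x_*$. Suppose that $\mathcal H$ holds and $\omega_z(V)\ge e^{-x}$. Since $b-w=\beta K$, the center $u$ of the ball in (16) satisfies

$$\|U\|^2-\|V-u\|^2\ge2\bar s(x_*-x).$$

By Lemma 8, this has conditional probability at most $e^{x-x_*+o(K)}$. Under the conditioning of Step 3, every query therefore satisfies

$$\mathbb E[\omega_z(V)\mathbf 1_{\mathcal H}]\le e^{-x_*}+\int_0^{x_*}e^{-x}e^{x-x_*+o(K)}dx=e^{-x_*+o(K)}.$$

Summing over the queries gives $\mathbb E[\mathcal W\mathbf 1_{\mathcal H}]\le e^{-3\delta K+o(K)}$. Applying Markov's inequality and removing the conditioning, we obtain $\mathbb P(\mathcal H,\ \mathcal W>1/D)=o(1)$.

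Finally, Lemma 8 with $u=\hat V_2$ and $x=x_*$ gives

$$\mathbb P\big(\mathcal H,\ \|\hat V_2-V\|^2\le\bar s(D-2b)\big)=o(1).$$

**Step 6: conclusion.** By Step 3, the last two probability bounds also hold in the original experiment. Combine them with Step 2 and (14). With probability at least $\mathbb P(\mathcal H)-o(1)$, all three runs agree and their squared error is at least $\bar s(D-2b)=(c-o(1))D$. Lemma 7(ii) now gives

$$\frac1D\,\mathbb E\|\hat V-V\|^2\ge c\,\mathbb P(\chi\ge-w+5\delta K)-o(1).$$

Subtracting (13), and using (3) and Lemma 7(iii), we obtain

$$\liminf\mathcal E(n,B)\ge c\lim\mathbb P(|\chi|\le w-5\delta K)=c\,\operatorname{erf}\left(\frac{\kappa(c^2-\beta-10\delta)}{2c\sqrt{1+2\sigma_0^2}}\right).$$

Letting $\delta\downarrow0$ proves the theorem. ∎
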